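\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,mdframed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newmdtheoremenv{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dft}{\operatorname{def}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\begin{document}

\title{Approximate bias-variance decompositions\\ and powers of Bregman divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noise, bias, and variance add up exactly to the expected loss only for $g$-Bregman divergences. To explain the error of a learning method, however, it is enough that they add up to within a few percent. The exact characterization says nothing about this case, and its obvious approximate version is false: the decomposition can be arbitrarily accurate, for all distributions, for a loss that is not within any constant factor of a loss with an exact decomposition.

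We determine the symmetric loss functions on $\R^d$ that have an approximate decomposition, assuming only continuity, the identity of indiscernibles, and growth to infinity. The relative error of the decomposition is small if and only if the loss is uniformly close in ratio to a \emph{power} $\D^q$, with $q$ close to one, of a $g$-Bregman divergence $\D$ that has an exact decomposition on the same $\R^d$. The exponent cannot be omitted, and $\D$ cannot be taken symmetric. For predictions in an interval we also characterize, with no smallness assumption, the symmetric losses that are within a constant factor of a loss with an exact decomposition. The $L_p$ loss is among them precisely when $p\geq2$.
\end{abstract}

\section{Introduction}

Since \citet{geman}, it has been customary to explain the error of a learning method by splitting it into noise, bias, and variance. For squared error the three terms sum to the expected loss. The same is true for Bregman divergences \citep{pfau,gupta,wood}, including divergences on function spaces \citep{tsuchida}. For other losses, the available decompositions contain coefficients or terms that depend on labels and predictions together \citep{domingos,james}.

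\citet{brown} asked which losses have a decomposition of the first kind. \citet{heskes}, building on \citet{hansen} and \citet{banerjee}, answered that these are the $g$-Bregman divergences, that is, Bregman divergences after an invertible change of variables $g$. The only symmetric ones have the form $\|g(t)-g(y)\|^2$.

This answer concerns an identity, and an identity is more than the applications require. If noise, bias, and variance always account for between 99 and 101 percent of the expected loss, then they explain that loss. To know how far bias-variance reasoning extends, we therefore need to know which losses have an \emph{approximate} decomposition. Experience with other functional equations \citep{hyers} suggests that these should be the losses close to a $g$-Bregman divergence. We are not aware of earlier results on this question.

We show that this guess is wrong, and we find the correct answer for symmetric losses on $\R^d$: they are the losses close to a \emph{power} of a $g$-Bregman divergence. An approximate decomposition can thus always be repaired. After raising the loss to a power slightly above one, we can change each of its values by a small percentage so that the decomposition becomes exact, without enlarging the space of predictions.

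Section~\ref{sec_loss} specifies the loss functions, and Section~\ref{sec_bv} defines the error of a decomposition. Section~\ref{sec_bregman} shows that $g$-Bregman divergences cannot imitate subquadratic growth but can imitate faster growth, and gives a complete criterion on an interval. Section~\ref{sec_unique} contains the main result, Theorem~\ref{th_main}. Section~\ref{sec_relax} discusses its assumptions. The longer proofs are in the appendix. None of them differentiates the given loss or uses the exact characterization.

\section{Loss Functions}\label{sec_loss}

Labels $t$ and predictions $y$ belong to the same closed set $\Y\subseteq\R^d$. By a \emph{loss} we mean a continuous function $\ell:\Y\times\Y\to[0,\infty)$ that vanishes exactly when $t=y$ and has compact sublevel sets in each argument. The last condition is automatic if $\Y$ is compact. On $\R^d$ it says that the loss tends to infinity when one argument does.

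Two losses are \emph{within a factor $K$} of each other if $K^{-1}\ell'\leq\ell\leq K\ell'$ everywhere. They are \emph{comparable} if this holds for some $K$. For a symmetric loss we write
\[
\rho=\sqrt{\ell}\quad\text{and}\quad B(x,r)=\{t:\rho(t,x)\leq r\}.
\]
We call $\rho$ a distance, although it need not satisfy the triangle inequality. On a compact set, $\rho(t,y)$ is small if and only if $\|t-y\|$ is small, uniformly in $t$ and $y$.

\begin{example}\label{ex_lp}
Our running examples are the $L_p$ loss $\sum_i|t_i-y_i|^p$ and the comparable loss $\|t-y\|^p$, where $\|\cdot\|$ is the Euclidean norm. The Huber and Cauchy losses are quadratic for small errors, and grow linearly and logarithmically for large errors.
\end{example}

\section{Approximate Bias-Variance Decomposition}\label{sec_bv}

Let the label $T$ and the prediction $Y$ be independent and finitely supported. A \emph{central label} $t^*$ minimizes $\E\ell(T,\cdot)$, and a \emph{central prediction} $y^*$ minimizes $\E\ell(\cdot,Y)$. Both exist. The \emph{residual} is defined by
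\begin{equation}\label{eq_bv}
\underbrace{\E\ell(T,Y)}_{\text{expected loss}}
=\underbrace{\E\ell(T,t^*)}_{\text{noise}}
+\underbrace{\ell(t^*,y^*)}_{\text{bias}}
+\underbrace{\E\ell(y^*,Y)}_{\text{variance}}
+\;\text{residual}.
\end{equation}

\begin{definition}
The \emph{defect} $\dft(\ell)$ is the smallest $\eps\in[0,\infty]$ such that
\[
|\text{\rm residual}|\leq\eps\,\E\ell(T,Y)
\]
for all $T$ and $Y$ and all choices of $t^*$ and $y^*$. A loss with defect zero is called \emph{clean}.
\end{definition}

One could also measure the residual in absolute terms. On unbounded domains this typically leads back to the exact problem, whether or not the loss is symmetric.

\begin{proposition}\label{th_absolute}
Suppose that $\ell(\cdot,y)-\ell(\cdot,y')$ and $\ell(y,\cdot)-\ell(y',\cdot)$ are unbounded whenever $y\neq y'$. If the residual in~\eqref{eq_bv} is bounded, then $\ell$ is clean.
\end{proposition}

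Our analysis starts from ensembles of two models. For a symmetric loss, we call $m$ an \emph{$\eps$-midpoint} of $x$ and $y$ if, for all $t$,
\begin{equation}\label{eq_mid}
\Big|\ell(t,m)+\tfrac14\ell(x,y)-\tfrac12\ell(t,x)-\tfrac12\ell(t,y)\Big|
\leq\eps\big(\ell(t,x)+\ell(t,y)\big).
\end{equation}
The loss \emph{has $\eps$-midpoints} if every pair has one. A small defect implies this property, and the property survives a small change of exponent.

\begin{lemma}\label{th_mid}
Let $0\leq\eps\leq1/10$. Let $\ell_0$ be a loss with $\dft(\ell_0)\leq\eps$ and $\ell_0(t,y)\leq(1+\eps)\ell_0(y,t)$. If a symmetric loss $\ell$ is within a factor $1+\eps$ of $\ell_0^q$, where $|q-1|\leq\eps$, then $\ell$ has $C\eps$-midpoints for an absolute constant $C$.
\end{lemma}

\section{Bregman Divergences}\label{sec_bregman}

\begin{definition}
Let $g$ be a homeomorphism from $\Y$ onto a convex subset of $\R^d$, let $A$ be strictly convex and continuously differentiable on $g(\Y)$, and put $f=\nabla A\circ g$. The associated \emph{$g$-Bregman divergence} is
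\begin{equation}\label{eq_bregman}
\D(t,y)=A(g(t))-A(g(y))-f(y)\cdot\big(g(t)-g(y)\big).
\end{equation}
\end{definition}

If $f(\Y)$ is also convex, then $\D$ is clean, with $g(t^*)=\E g(T)$ and $f(y^*)=\E f(Y)$. This follows by taking expectations in~\eqref{eq_bregman}; see \citet[Theorem~8]{heskes}.

Since $g$ is an arbitrary homeomorphism, it is not evident which rates of growth such a divergence can have. The next proposition gives a restriction.

\begin{proposition}\label{th_path}
Let $\D$ be a clean loss and put $S(x,y)=\D(x,y)+\D(y,x)$. Let $x_u$ be the central prediction of the distribution with weights $1-u$ and $u$ on $x$ and $y$. Then $u\mapsto x_u$ is a continuous path from $x$ to $y$, and
\[
\sum_{i=1}^n\sqrt{S(x_{u_{i-1}},x_{u_i})}\leq\sqrt{S(x,y)}
\qquad\text{whenever }0\leq u_0\leq\dots\leq u_n\leq1.
\]
\end{proposition}

\begin{example}\label{ex_robust}
Suppose that $\psi(\|t-y\|)$, with $\psi$ increasing, is comparable to a clean loss on $\R^d$. A path between two points at Euclidean distance $r$ crosses $n$ consecutive slabs of width $r/n$. Proposition~\ref{th_path} therefore gives
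\[
n^2\psi(r/n)\leq C\psi(r)\qquad\text{for all }n\text{ and }r.
\]
The Huber loss, the Cauchy loss, and $\|t-y\|^p$ with $p<2$ all violate this inequality. None of them is comparable to a clean loss.
\end{example}

In the opposite direction, $g$-Bregman divergences are very flexible. On an interval, the only further restriction on a symmetric loss is a relaxed triangle inequality.

\begin{theorem}\label{th_interval}
A symmetric loss $\ell$ on a compact interval is comparable to a clean loss if and only if there is a constant $K$ such that
\begin{equation}\label{eq_interval}
\ell(x,z)\leq K\big(\ell(x,y)+\ell(y,z)\big)
\quad\text{and}\quad
\sum_{i=1}^n\rho(x_{i-1},x_i)\leq K\rho(x_0,x_n)
\end{equation}
for all $x\leq y\leq z$ and all $x_0\leq\dots\leq x_n$. The clean loss can then be taken to be a $g$-Bregman divergence.
\end{theorem}

The proof builds $g$ and $f$ as distribution functions of two coupled measures, similar to the singular measures of \citet{kahane}. Related subdivisions of metric curves appear in \citet{herron}.

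\begin{example}\label{ex_fractal}
For $|t-y|^p$ on $[0,1]$ with $p>2$, the construction is as follows. Choose $\beta$ with $\beta+1/\beta=2^p-2$. Repeatedly cut every interval into four equal parts, and divide the increments of $g$ and $f$ in the proportions
\[
1:\beta:\beta^{-1}:1\qquad\text{and}\qquad1:\beta^{-1}:\beta:1.
\]
On every interval $I$ that arises, the two increments have product $|I|^p$. The resulting divergence is clean and comparable to $|t-y|^p$. Summing over coordinates does the same for the $L_p$ loss on $[0,1]^d$, with a factor independent of $d$.

No \emph{symmetric} clean loss can do this. Its square root would satisfy the triangle inequality (Step~1 in the proof of Lemma~\ref{th_flat}). Cutting a segment into $n$ equal parts would then give $1\leq Cn^{1-p/2}$ for all $n$.
\end{example}

\section{Uniqueness}\label{sec_unique}

In this section $\Y=\R^d$ and $\ell$ is symmetric. We connect the defect to Bregman divergences through the following geometric property, which is the intrinsic form \citep{cheeger} of a condition of \citet{reifenberg}.

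\begin{definition}
An \emph{$\eta$-chart} of $B(x,r)$ is a map $\varphi:B(x,r)\to\R^k$ with $\varphi(x)=0$ such that
\[
\big|\|\varphi(t)-\varphi(y)\|-\rho(t,y)\big|\leq\eta r\qquad\text{for }t,y\in B(x,r),
\]
and such that every $z\in\R^k$ with $\|z\|\leq r$ is within $\eta r$ of the image. The loss is \emph{$\eta$-flat} if, for a single $k$ with $1\leq k\leq d$, every ball has an $\eta$-chart.
\end{definition}

Charts need not be continuous. They say that the loss resembles squared error at each location and scale, while allowing the deviations to accumulate over many scales.

\begin{lemma}\label{th_flat}
For every $d$ and $\eta>0$ there is an $\eps>0$ such that every symmetric loss on $\R^d$ with $\eps$-midpoints is $\eta$-flat.
\end{lemma}

\begin{lemma}\label{th_defect}
For every $\delta>0$ there is an $\eta>0$ such that every $\eta$-flat loss has defect at most $\delta$.
\end{lemma}

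Most of the work goes into the next lemma.

\begin{lemma}\label{th_power}
For every $d$ and $\delta>0$ there are $p\in(1,1+\delta)$ and $\eta>0$ with the following property. If a loss $\ell$ on $\R^d$ is $\eta$-flat, then $\ell^p$ is within a factor $1+\delta$ of a $g$-Bregman divergence for which $g$ and $f$ are homeomorphisms onto $\R^d$.
\end{lemma}

The role of the exponent is easiest to see in one dimension, where a smooth divergence is close to $\frac12g'f'(t-y)^2$ for small errors. Let $g'$ and $f'$ oscillate rapidly in opposite phase, keeping their averages. This hardly affects large errors, but it lowers the product $g'f'$ and hence the cost of small errors. By Proposition~\ref{th_path}, there is no corresponding way to raise that cost. A flat loss may require small corrections of either sign when we pass to a finer scale. For $\ell^p$, all the required corrections point downward.

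In higher dimensions the product $g'f'$ becomes a Hessian metric. For $d\geq3$, a generic metric is not of this form in smooth coordinates \citep{amari}. We match the required metric only approximately at each scale, and pass the error on to the next. The oscillations are an analogue of the corrugations of \citet{nash} and \citet{kuiper}. From that literature we take the splitting of a metric into rank-one terms and the absorption of oscillating errors into symmetric gradients \citep{conti,lewicka,cao}. Gluing charts scale by scale is the method of \citet{reifenberg}, \citet{cheeger}, and \citet{david}. A change of exponent also makes room in the embedding theorem of \citet{assouad}. There the exponent is lowered and the dimension grows, whereas here the exponent is raised and the dimension is kept.

\begin{theorem}\label{th_main}
For every $d$ and $\delta>0$ there is an $\eps>0$ such that the following holds for all symmetric losses $\ell$ on $\R^d$.
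\begin{enumerate}
\item[(i)] If $\dft(\ell)\leq\eps$, then there are $q\in(1-\delta,1)$ and a clean $g$-Bregman divergence $\D$ on $\R^d$ such that
\[
(1+\delta)^{-1}\,\D(t,y)^q\leq\ell(t,y)\leq(1+\delta)\,\D(t,y)^q\qquad\text{for all }t,y.
\]
\item[(ii)] If $\ell$ is within a factor $1+\eps$ of $\D^q$, where $\D$ is clean and $|q-1|\leq\eps$, then $\dft(\ell)\leq\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases, Lemmas~\ref{th_mid} and~\ref{th_flat} show that $\ell$ is as flat as we wish. In case~(i) we use $\ell_0=\ell$, and in case~(ii) we use $\ell_0=\D$. Part~(i) now follows from Lemma~\ref{th_power} with $q=1/p$, and part~(ii) from Lemma~\ref{th_defect}.
\end{proof}

Equivalently, symmetric losses $\ell_n$ on $\R^d$ satisfy $\dft(\ell_n)\to0$ if and only if there are clean $g$-Bregman divergences $\D_n$ and exponents $q_n\to1$ such that $\ell_n/\D_n^{q_n}\to1$ uniformly off the diagonal. The two natural simplifications of this statement both fail.

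\begin{corollary}
Part~(i) is false if we require $q=1$. It is also false, for $d\geq2$, if we require $\D$ to be symmetric. Both failures persist when $1+\delta$ is replaced by an arbitrary finite factor.
\end{corollary}

\begin{proof}
By part~(ii), the defect of $\|t-y\|^p$ tends to zero as $p\uparrow2$. Example~\ref{ex_robust} gives the first claim.

For the second, take $\ell=|t_1-y_1|^p+\sum_{i\geq2}(t_i-y_i)^2$ with $p$ slightly below two. Condition~\eqref{eq_mid} is preserved by sums over coordinates, so the defect is small by Lemmas~\ref{th_mid}, \ref{th_flat}, and~\ref{th_defect}. Suppose that $\ell$ is comparable to $\D^q$, with $\D$ symmetric and clean. The triangle inequality for $\sqrt\D$ along the second axis forces $2/q\leq2$. Proposition~\ref{th_path}, applied to slabs orthogonal to the first axis, forces $p/q\geq2$. These inequalities contradict $p<2$.
\end{proof}

The proof of Lemma~\ref{th_mid} uses only fixed labels and two equally weighted predictions. Combining it with Lemmas~\ref{th_flat} and~\ref{th_defect} gives a simple test.

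\begin{corollary}
For every $d$ and $\delta>0$ there is an $\eps>0$ with the following property. If a symmetric loss on $\R^d$ satisfies $|\text{\rm residual}|\leq\eps\,\E\ell(T,Y)$ for all fixed labels and all equally weighted pairs of predictions, then $\dft(\ell)\leq\delta$.
\end{corollary}

\section{Relaxing the Assumptions}\label{sec_relax}

The defect does not change under reparameterization. Theorem~\ref{th_main} therefore holds on every domain homeomorphic to $\R^d$, such as the open probability simplex or the positive definite matrices, provided that the loss has compact sublevel sets there. Part~(i) also holds for losses that are symmetric only up to a factor $1+\eps$, since Lemma~\ref{th_mid} applies to their symmetrization.

We have not proved a counterpart of Theorem~\ref{th_main} for strongly asymmetric losses or for domains with a boundary. In both cases, squared error on $\R^k$ is no longer the only local model. Propositions~\ref{th_absolute} and~\ref{th_path} do not need symmetry.

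Our proof gives no explicit value for $\eps$, because Lemma~\ref{th_flat} rests on a compactness argument. We do not know whether $\eps$ can be chosen independently of $d$.

\section{Conclusion}

Among symmetric losses, an exact bias-variance decomposition singles out squared error in suitable coordinates. Allowing any positive relative error admits many more losses, including ones whose rate of growth varies with direction and scale. On $\R^d$, every such loss is still governed by a single Bregman divergence on the same space, through the relation $\ell\approx\D^q$. In this sense, nothing beyond the exponent is gained by giving up exactness.

For this to be true, one has to admit divergences that are slightly asymmetric and may be very irregular. The freedom to choose $g$, which is a change of notation in the exact theory, thus becomes essential in the approximate theory.

\section*{Appendix}

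\subsection*{Proof of Proposition~\ref{th_absolute}}

We use an envelope argument in the style of \citet{savage}. Applying the hypothesis to fixed labels shows that, for every distribution $Q$ of predictions, the function $h=\E\ell(\cdot,Y)-\ell(\cdot,y^*)$ is bounded.

Fix $Q$ and a point $t$. For $0<u<1$, consider the mixtures $(1-u)Q+u\delta_t$ and $(1-u)\delta_{y^*}+u\delta_t$. Their expected losses differ by the bounded function $(1-u)h$. The losses at their central predictions then also differ by a bounded function, so they have the same central prediction $y_u$.

Their variances $V_1(u)$ and $V_2(u)$ are minima of affine functions of $u$, and hence concave and locally Lipschitz. We have $V_1-V_2=(1-u)h(y_u)$. Comparing the slopes of the minimizing affine functions gives $(V_1-V_2)'=-h(y_u)$ almost everywhere. Thus $h(y_u)=(V_1-V_2)/(1-u)$ is constant.

Since $V_2(u)\leq\min\{u\ell(y^*,t),(1-u)\ell(t,y^*)\}$, we have $y_u\to y^*$ as $u\to0$ and $y_u\to t$ as $u\to1$. Therefore $h(t)=h(y^*)$, that is,
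\[
\E\ell(t,Y)=\ell(t,y^*)+\E\ell(y^*,Y).
\]
Averaging over $T$, and applying the same result with the arguments exchanged, shows that the residual vanishes. \qed

\subsection*{Proof of Lemma~\ref{th_mid}}

Let $m$ be a central prediction for $\ell_0$ of the uniform distribution on $x$ and $y$. Put $R(t)=\frac12(\ell_0(t,x)+\ell_0(t,y))$. The bound on the defect gives
\[
\ell_0(t,m)+R(m)=(1+O(\eps))R(t).
\]
Averaging over $t=x$ and $t=y$ and using approximate symmetry, we find $R(m)=(1+O(\eps))\ell_0(x,y)/4$. Hence
\[
\ell_0(t,m)+\tfrac14\ell_0(x,y)=(1+O(\eps))R(t).
\]
If $R(t)=0$, all four points coincide. Otherwise $\ell_0/R(t)$ is bounded by an absolute constant on the four pairs in~\eqref{eq_mid}. Since $u^q=u+O(\eps)$ on bounded intervals, $\ell/R(t)^q=\ell_0/R(t)+O(\eps)$ on these pairs. This gives~\eqref{eq_mid} with $C\eps$. \qed

\subsection*{Proof of Proposition~\ref{th_path}}

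Put $h=\D(\cdot,y)-\D(\cdot,x)$. The clean decomposition says that $\D(t,x_u)=\D(t,x)+uh(t)-V_u$, with $V_u$ independent of $t$. Consequently
\[
S(x_u,x_v)=(v-u)\big(h(x_u)-h(x_v)\big).
\]
So $h(x_u)$ is nonincreasing, and its total decrease is $h(x)-h(y)=S(x,y)$. The stated inequality follows from Cauchy--Schwarz. Also $S(x_u,x_v)\leq|v-u|S(x,y)$, so the path stays in a compact set and is continuous. \qed

\subsection*{Proof of Theorem~\ref{th_interval}}

\step{Necessity.} Let $\D$ be clean and comparable to $\ell$. The path of Proposition~\ref{th_path} from $x_0$ to $x_n$ visits the intermediate points in order, which gives the second inequality in~\eqref{eq_interval}.

Similarly, any $y\in[x,z]$ is the central prediction for some weights $1-u$ and $u$ on $x$ and $z$. Adding the decompositions for the labels $x$ and $z$ gives
\[
u\D(x,z)+(1-u)\D(z,x)=\D(x,y)+\D(z,y)+2(1-u)\D(y,x)+2u\D(y,z).
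\]
Since $\ell$ is symmetric, the first inequality follows.

\step{Sufficiency.} Constants now depend only on $K$. For an interval $I=[x,y]$, let $w(I)$ be the supremum of $\sum_i\rho(x_{i-1},x_i)$ over all partitions of $I$. Then $w(I)$ is comparable to $\rho(x,y)$, and adjacent intervals satisfy
\[
w(I)+w(I')\leq w(I\cup I')\leq C\big(w(I)+w(I')\big).
\]
By continuity, any interval can be cut in two parts whose pairs of endpoints have equal loss. Doing so twice gives four children $I_1,\dots,I_4$, numbered from left to right. The ratios $r_i=w(I_i)/w(I)$ satisfy $r_i\geq c>0$ and $\sum_ir_i\leq1$. Starting from the whole domain, we obtain a tree of intervals. Along this tree $w$ decreases geometrically, so the lengths of the intervals tend to zero.

At each node, put $\beta_1=\beta_4=1$ and choose $\beta_2,\beta_3>0$ such that
\begin{equation}\label{eq_beta}
\sum_ir_i\beta_i=\sum_ir_i/\beta_i=1.
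\end{equation}
To see that this is possible, note that $(r_2\beta_2+r_3\beta_3)(r_2/\beta_2+r_3/\beta_3)$ depends only on $\beta_2/\beta_3$ and takes all values from $(r_2+r_3)^2$ upward. We set it equal to $(1-r_1-r_4)^2$, and then scale $\beta_2$ and $\beta_3$ to make the two factors equal. By~\eqref{eq_beta}, $c\leq\beta_i\leq1/c$.

Let $\beta(I)$ be the product of these numbers along the branch from the root to $I$, and define
\[
\mu(I)=w(I)\beta(I),\qquad\nu(I)=w(I)/\beta(I).
\]
Both are additive by~\eqref{eq_beta}, and every child receives at least a fraction $c^2$ of its parent's mass. They therefore define measures with full support and no atoms. With $g$ and $f$ their distribution functions,
\[
\D(t,y)=\int_y^t\big(f(u)-f(y)\big)\,dg(u)
\]
is a $g$-Bregman divergence. It is clean because the ranges of $g$ and $f$ are intervals.

Let $J$ be the interval between $t\neq y$, and let $I$ be the smallest tree interval containing $J$. The children of $I$ cut $J$ into at most four pieces. Each piece $P$ shares an endpoint with the child that contains it. Hence $I''\subseteq P\subseteq I'$ for two consecutive tree intervals that descend from this child along that endpoint. Only outer children occur in this descent, so $\beta(I')=\beta(I'')$ is comparable to $\beta(I)$. Also $w(I'')$, $w(P)$, and $w(I')$ are comparable. It follows that
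\[
\D(t,y)\leq\mu(J)\nu(J)\leq Cw(J)^2.
\]
For at least one piece, $w(I'')\geq w(J)/C$. The integral defining $\D(t,y)$ is at least the $\mu$-mass of one outer child of this $I''$ times the $\nu$-mass of the other. This product is at least $c^2w(I'')^2$. So $\D$ is comparable to $\ell$. \qed

\subsection*{Proof of Lemma~\ref{th_flat}}

\step{Step 1: limits are convex subsets of Hilbert space.} Condition~\eqref{eq_mid} is invariant under scaling of the loss. It implies
\[
\ell(x,y)\leq(2+4\eps)\big(\ell(t,x)+\ell(t,y)\big),\qquad
\ell(t,m)\leq(\tfrac12+\eps)\big(\ell(t,x)+\ell(t,y)\big).
\]
Consider losses $\ell_n$ with $\eps_n$-midpoints, where $\eps_n\to0$, and base points $x_n$. Fix a nonprincipal ultrafilter. On the set of sequences $a=(a_n)$ with $\ell_n(a_n,x_n)$ bounded, define $\ell_\infty(a,b)=\lim\ell_n(a_n,b_n)$ along the ultrafilter. This limit is finite, and it has midpoints satisfying~\eqref{eq_mid} with $\eps=0$.

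Taking midpoints repeatedly, we find for each finitely supported distribution $P$ with dyadic weights a point $m_P$ such that $\E_P\ell_\infty(\cdot,Y)-\ell_\infty(\cdot,m_P)$ is constant. Extending $\ell_\infty$ bilinearly to distributions, we get
\[
2\ell_\infty(P,Q)-\ell_\infty(P,P)-\ell_\infty(Q,Q)=2\ell_\infty(m_P,m_Q)\geq0.
\]
Thus $\ell_\infty$ is conditionally negative definite. By \citet{schoenberg}, $\ell_\infty(a,b)=\|h(a)-h(b)\|^2$ for a map $h$ into a Hilbert space. This map sends midpoints to midpoints, so the closure $\mathcal K$ of its image is convex. With a constant sequence of losses, this also shows that the square root of a symmetric clean loss is a metric.

Arguing by contradiction, we obtain the following finite version.
\begin{itemize}
\item[$(*)$] Given $N$ and $\mu>0$, let $\eps$ be small enough. Then any $N$ points can be placed in a Euclidean space so that their distances change by at most $\mu$ times their diameter, and so that $\eps$-midpoints among them become exact midpoints.
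\end{itemize}
In particular, we may assume that $\rho(x,z)\leq1.1(\rho(x,y)+\rho(y,z))$.

\step{Step 2: filling in cubes.} Let $\eps$ be small in terms of $d$. Let $Q$ be a finite union of full cubes of a grid in dimension at most $d+1$. Suppose that $F$ maps the vertices to $\R^d$, with $\rho$-distance at most $\mu>0$ along every edge. We claim that $F$ has a continuous extension to $Q$ whose values on each cube are within $\rho$-distance $C\mu$ of the values at its vertices, where $C=C(d)$.

We also need a relative version. Suppose that the grid lies in $\R^d$, that its cubes in $Q$ have $\rho$-diameter at most $\mu$, and that $F$ fixes the vertices in $\partial Q$. Then the extension can be taken to be the identity on $\partial Q$. We prove this version. For the first, replace $\partial Q$ by the empty set and $\omega_i$ below by zero.

In each round, bisect all cubes in each coordinate direction in turn. A new vertex receives an $\eps$-midpoint of the values at the ends of the bisected edge, except that a vertex in $\partial Q$ is mapped to itself. Let $e_i$ be the largest $\rho$-distance between values along an edge after $i$ rounds. Let $\omega_i$ be the largest $\rho$-diameter of a cube at that stage, so that $\omega_i\leq\mu$ and $\omega_i\to0$.

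In Euclidean space, a round of midpoint insertions halves the longest edge. If a new vertex lies in $\partial Q$, then so does the bisected edge, and the exceptional rule changes its value by at most $C\omega_i$. Applying $(*)$ in each cube gives
\[
e_{i+1}\leq\tfrac34e_i+C\omega_i.
\]
So $e_i\leq C\mu$ and $e_i\to0$.

Within a cube of round $i$ that misses $\partial Q$, the longest edge shrinks by a factor $3/4$ in every later round. Since $1.1\cdot3/4<1$, all later values in this cube are within $Ce_i$ of its vertex values. Now take any vertex outside $\partial Q$, and follow nested cubes containing it until the first one that misses $\partial Q$. Either this is an original cube, or its parent has a vertex in $\partial Q$, where $F$ is the identity. In both cases the value is within $C\mu$ of the original vertex values.

All values therefore lie in a compact set. After sufficiently many rounds, neighbouring values are arbitrarily close in the Euclidean norm. Multilinear interpolation then gives the required extension.

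\step{Step 3: $\mathcal K$ has dimension at most $d$.} Otherwise $\mathcal K$ contains a Euclidean cube of dimension $d+1$. Subdivide it by a fine grid, and represent its vertices approximately by sequences. For a suitable $n$, Step~2 gives a continuous map from the cube to $\R^d$ under which opposite boundary points have positive $\rho_n$-distance. This contradicts the Borsuk--Ulam theorem. The dimension is at least one, since $\rho_n(\cdot,x_n)$ takes every positive value.

Bounded subsets of $\mathcal K$ are now totally bounded. It follows that, for every $R$ and $\mu>0$, and for all $n$ in a set of the ultrafilter, there is a map
\[
h_n:B(x_n,R)\to\mathcal K,\qquad h_n(x_n)=h(x),
\]
that changes distances by at most $\mu$ and has $\mu$-dense image in the ball of radius $R$ in $\mathcal K$. Indeed, represent a fine finite net of this ball by sequences. If their $n$-th terms failed to form a fine net of $B(x_n,R)$, the omitted points would define a point of $\mathcal K$ far from the net.

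\step{Step 4: $\mathcal K$ is an affine space.} Otherwise it has a relative boundary point $c$. Choose a relative interior point $z_0$ and put
\[
\pi(z)=z+\max\{0,1-\|z-c\|\}\,(z_0-z).
\]
This map sends $\mathcal K$ into itself and is the identity outside the unit ball around $c$. Its image misses $c$, and by compactness it misses a neighbourhood of $c$.

Take $R$ large and $\mu$ small in Step~3, and choose $c_n$ with $h_n(c_n)$ within $\mu$ of $c$. Let $Q$ be the union of the cubes of a sufficiently fine grid in $\R^d$ that meet $B(c_n,3)$. For a vertex $v\in B(c_n,2)$, choose $F(v)$ with $h_n(F(v))$ within $\mu$ of $\pi(h_n(v))$. Fix all other vertices. Distances along edges are $O(\mu)$. For small $\mu$, Step~2 gives a continuous map $\R^d\to\R^d$ that is the identity outside $Q$ and omits $c_n$. Such a map has degree one and must be onto, a contradiction.

\step{Step 5: conclusion.} If the lemma failed for some ball and arbitrarily small $\eps$, we could rescale these balls to radius one. The maps $h_n$ would then supply the missing charts. So every ball has a chart of some dimension $k\in\{1,\dots,d\}$. For small $\eta$, Euclidean balls of different dimensions at most $d$ cannot approximate each other to accuracy $O(\eta)$. Hence $k$ is the same for concentric balls whose radii differ by a factor at most two, and for very large balls around any two centres. It is therefore constant. \qed

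\subsection*{Proof of Lemma~\ref{th_defect}}

We first take a fixed label $t$ and rescale so that $\E\ell(y^*,Y)=1$; zero variance is trivial. Fix a large $K$, and take $\eta$ small in terms of $K$. The charts show that $\rho$ satisfies the triangle inequality up to a factor $1+O(\eta)$.

If $\rho(t,y^*)\geq K$, this gives $\E\ell(t,Y)=(1+O(1/K))\ell(t,y^*)$.

If $\rho(t,y^*)<K$, take a chart $\varphi$ of $B=B(y^*,K^4)$. The event $Y\notin B$ has probability at most $K^{-8}$, and on it $\ell(t,Y)=(1+O(K^{-3}))\ell(y^*,Y)$. Therefore
\[
\E\ell(t,Y)-1=\|\varphi(t)\|^2-2\varphi(t)\cdot m+O(K^{-3}),
\qquad m=\E[\varphi(Y);\,Y\in B],
\]
where $\|m\|\leq2$. The left-hand side is nonnegative because $y^*$ is a minimizer. Choosing $t$ with $\varphi(t)$ close to $m$ gives $\|m\|^2=O(K^{-3})$.

In both cases, then,
\[
\E\ell(t,Y)=\big(1+O(K^{-1/2})\big)\big(\ell(t,y^*)+\E\ell(y^*,Y)\big).
\]
Average over $T$, and apply the same estimate to $\E\ell(T,y^*)$ using symmetry. The defect is $O(K^{-1/2})$. \qed

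\subsection*{Proof of Lemma~\ref{th_power}}

We choose a small $\theta$ and then a large $\Lambda$, both depending only on $d$. Next we choose a small amplitude $\gamma$, and finally $\eta$. Put
\[
\tau=\theta\gamma^2,\qquad s=\gamma^2,\qquad\kappa=\sqrt{1-\gamma^2},\qquad p=1+\frac{\log\kappa}{\log s}.
\]
Then $1<p<1+\gamma$. Constants in $O(\cdot)$ depend only on $d$; until $\Lambda$ is fixed, we indicate dependence on it. We write $o(1)$ for quantities that tend to zero with $\eta$, uniformly, when the other parameters are fixed. In particular, we may assume that they are smaller than $\tau$.

\step{Step 1: triples and gauges.} For triples $\zeta=(g,f,a)\in\R^k\times\R^k\times\R$, put
\[
\Delta(\zeta,\zeta')=a-a'-f'\cdot(g-g').
\]
This satisfies the three-point identity
\begin{equation}\label{eq_three}
\Delta(\zeta,\zeta'')=\Delta(\zeta,\zeta')+\Delta(\zeta',\zeta'')+(g-g')\cdot(f'-f'').
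\end{equation}
A \emph{gauge} of size $\omega>0$, with invertible matrix $L$, is an affine map
\[
N(g,f,a)=\big(\omega Lg+b,\ \ \omega L^{-\top}f+c,\ \ \omega^2a+\omega\,c\cdot Lg+e\big).
\]
Gauges form a group in which sizes and matrices multiply, and $\Delta(N\zeta,N\zeta')=\omega^2\Delta(\zeta,\zeta')$. Squared error corresponds to the map
\[
\sigma(z)=\big(z,z,\tfrac12\|z\|^2\big).
\]
For every Euclidean isometry $\iota$ of $\R^k$, there is a gauge $\hat\iota$ of size one, with orthogonal matrix, such that $\sigma\circ\iota=\hat\iota\,\sigma$.

Write $\partial$ for the Jacobian. We call a smooth map $Z(z)=(g(z),f(z),a(z))$ \emph{exact} if $\partial g$ is invertible and $\nabla a=(\partial g)^\top f$. An exact map is determined by $(g,a)$. Its \emph{metric} is
\[
H=(\partial g)^\top\partial f=\nabla^2a-\sum_if_i\nabla^2g_i.
\]
Gauges of size one preserve exactness and the metric. A change of variables $\Phi$ replaces $H$ by $(\partial\Phi)^\top(H\circ\Phi)\partial\Phi$. For an exact map,
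\begin{equation}\label{eq_taylor}
\Delta\big(Z(z),Z(0)\big)=\int_0^1\big(f(uz)-f(0)\big)\cdot\partial g(uz)z\,du.
\end{equation}

\step{Step 2: a construction in $\R^k$.} The input is a list $(\iota_j,E_j,n_j)$ with the following properties.
\begin{itemize}
\item The $\iota_j$ are isometries, with linear parts $R_j$. The centres $\iota_j^{-1}(0)$ have norm at most $11$, and every $z$ with $\|z\|\leq3$ is within $3/2$ of a centre.
\item The $E_j$ are gauges of size one, within $O(\tau)$ of the identity.
\item The $n_j$ are distinct positive integers of size $O(1)$.
\end{itemize}
The output is an exact map $Z$ on $\|z\|\leq2$, with metric $H$, such that
\begin{equation}\label{eq_output}
\|Z-\sigma\|_{C^2}=O(\gamma)\qquad\text{and}\qquad\|H-\kappa^2I\|\leq10^{-5}\tau.
\end{equation}
The point is that the second bound is a small fraction of $\tau$, whatever the constant in the input.

We first glue. Fix a smooth $\chi\geq0$ that equals one for $\|z\|\leq3/2$ and vanishes for $\|z\|\geq2$. Put $\chi_j=(\chi\circ\iota_j)/(\sum_i\chi^2\circ\iota_i)^{1/2}$. Let $\tilde Z=(\tilde g,\tilde f,\tilde a)$ be the exact map whose first and last components are those of $\sum_j\chi_j^2E_j\sigma$. Then $\tilde Z-\sigma=O(\tau)$ in every fixed $C^m$ norm. Its metric can thus be written as
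\[
\tilde H=\kappa^2I+\gamma^2W,\qquad W=I+O(\theta)\text{ in every fixed $C^m$ norm}.
\]

We now remove $\gamma^2W$. Let $\xi_1,\dots,\xi_M$ be the unit vectors $e_i$ and $(e_i\pm e_l)/\sqrt2$, $i<l$. The matrices $\xi_i\xi_i^\top$ span the symmetric matrices, and $I$ is a combination of them with positive coefficients. Hence there are linear functionals $\mu_i$ with $X=\sum_i\mu_i(X)\xi_i\xi_i^\top$ and $\mu_i(I)>0$. Fix $\theta$ so small that $\mu_i(R_jWR_j^\top)\geq\mu_i(I)/2$. For a pair of indices $\alpha=(j,i)$, define
\[
b_\alpha=\chi_j\sqrt{8\mu_i(R_jWR_j^\top)},\quad
\nu_\alpha=R_j^\top\xi_i,\quad
\lambda_\alpha=\Lambda^{Mn_j+i},\quad
\psi_\alpha=\lambda_\alpha\,\xi_i\cdot\iota_j.
\]
The functions $b_\alpha$ have bounded derivatives, $\nabla\psi_\alpha=\lambda_\alpha\nu_\alpha$, and $\sum_\alpha b_\alpha^2\nu_\alpha\nu_\alpha^\top=8W$. Any two of the frequencies $\lambda_\alpha$ differ by a factor at least $\Lambda$. Put
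\begin{align*}
u&=\sum_\alpha\frac{b_\alpha}{\lambda_\alpha^2}\cos\psi_\alpha,\qquad P=\nabla^2u,\\
v&=\sum_\alpha\frac{b_\alpha^2\sin2\psi_\alpha}{32\lambda_\alpha}\,\nu_\alpha
+\sum_{\lambda_\alpha>\lambda_\beta}\frac{b_\alpha b_\beta\,(\nu_\alpha\cdot\nu_\beta)\sin\psi_\alpha\cos\psi_\beta}{4\lambda_\alpha}\,\nu_\beta.
\end{align*}
We have $P=-\sum_\alpha b_\alpha\cos\psi_\alpha\,\nu_\alpha\nu_\alpha^\top+O(1/\Lambda)$. Squaring gives, up to $O(1/\Lambda)$,
\[
\tfrac14P^2=W+\sum_\alpha\tfrac18b_\alpha^2\cos2\psi_\alpha\,\nu_\alpha\nu_\alpha^\top
+\sum_{\lambda_\alpha>\lambda_\beta}\tfrac14b_\alpha b_\beta(\nu_\alpha\cdot\nu_\beta)\cos\psi_\alpha\cos\psi_\beta\,
(\nu_\alpha\nu_\beta^\top+\nu_\beta\nu_\alpha^\top).
\]
The two sums arise in $\partial v+(\partial v)^\top$ from differentiating the sines. All other terms of $\partial v$ are $O(1/\Lambda)$. So
\begin{equation}\label{eq_square}
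\tfrac14P^2-\partial v-(\partial v)^\top=W+O(1/\Lambda).
\end{equation}

Let $Z$ be the exact map with $(g,a)=(\tilde g,\tilde a+U)\circ\Phi$, where
\[
U=\gamma u+\tfrac14\gamma^2\|\nabla u\|^2,\qquad
\Phi(z)=z-\tfrac12\gamma\nabla u+\gamma^2v.
\]
Since $\nabla^2\tilde g=O(\gamma^2)$, the metric of $(\tilde g,\tilde a+U)$ is $\tilde H+\nabla^2U+O_\Lambda(\gamma^3)$. Moreover,
\[
\nabla^2U=\gamma P+\tfrac12\gamma^2\big(P^2+(\nabla u\cdot\nabla)P\big).
\]
Composition with $\Phi$ cancels the last term, so that
\[
(\tilde H+\nabla^2U)\circ\Phi=\tilde H+\gamma P+\tfrac12\gamma^2P^2+O_\Lambda(\gamma^3).
\]
Using $\partial\Phi=I-\frac12\gamma P+\gamma^2\partial v$ and $\tilde H=I+O(\gamma^2)$, and then~\eqref{eq_square}, we obtain
\begin{align*}
H&=\tilde H-\gamma^2\big(\tfrac14P^2-\partial v-(\partial v)^\top\big)+O_\Lambda(\gamma^3)\\
&=\kappa^2I+O(\gamma^2/\Lambda)+O_\Lambda(\gamma^3).
\end{align*}
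Fixing $\Lambda$ large and taking $\gamma$ small proves~\eqref{eq_output}.

Three further properties can be read off from the formulas.
\begin{itemize}
\item[(a)] $Z(z)$ depends only on entries whose centres are within distance $3$ of $z$.
\item[(b)] For fixed parameters, $Z(z)$ depends uniformly continuously on these entries.
\item[(c)] If $\iota$ is an isometry and $E$ a gauge of size one, then replacing $(\iota_j,E_j)$ by $(\iota_j\circ\iota,\,EE_j\hat\iota)$ in the formulas replaces $Z$ by $EZ\circ\iota$.
\end{itemize}

\step{Step 3: passing to the next scale.} For every $x$ and $r$, fix an $\eta$-chart of $B(x,100r)$, and let $\varphi_{x,r}$ be this chart divided by $r$. A map $\zeta$ from $\R^d$ to triples is \emph{standard} at $x$, with scale $r$ and size $\omega$, if there is a gauge $N_x$ of size $\omega$ such that
\begin{equation}\label{eq_standard}
\big\|N_x^{-1}\zeta(t)-\sigma(\varphi_{x,r}(t))\big\|\leq\tau\qquad\text{for }t\in B(x,100r).
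\end{equation}
No continuity of $\zeta$ is required. Suppose that $\zeta$ is standard, with scale $r$ and size $\omega$, at all points of a set $X$. We construct $\zeta'$ that is standard, with scale $sr$ and size $\kappa s\omega$, at every $x$ for which $B(x,12r)\subseteq X$. We abbreviate $\varphi_x=\varphi_{x,r}$.

A map between bounded subsets of $\R^k$ that changes distances by $o(1)$ is within $o(1)$ of an isometry, by compactness. So if $\rho(x,x')\leq12r$, there is an isometry $\iota_{xx'}$ with
\[
\varphi_{x'}=\iota_{xx'}\circ\varphi_x+o(1)\qquad\text{on }B(x,20r).
\]
By the density of chart images, it is determined up to $o(1)$ by this relation on any ball of radius $r$. If also $x,x'\in X$, then the gauge
\[
E_{xx'}=N_x^{-1}N_{x'}\,\hat\iota_{xx'}
\]
has size one. By~\eqref{eq_standard}, it maps a point $\sigma(z)+O(\tau)$ to a point $\sigma(z)+O(\tau)$ for each of $z=0,e_1,\dots,e_k$. The first component shows that its coefficients satisfy $L=I+O(\tau)$ and $b=O(\tau)$. The other components, at $z=0$, then give $c,e=O(\tau)$. Thus $E_{xx'}$ is within $O(\tau)$ of the identity.

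Choose a maximal set $\{x_j\}\subset\R^d$ with mutual distances $\rho\geq r$. By a packing argument in the charts, each $x_j$ has $O(1)$ others within distance $25r$. We can therefore assign positive integers $n_j=O(1)$ that differ for any two such neighbours.

If $B(x,10r)\subseteq X$, the list
\[
(\iota_{xx_j},E_{xx_j},n_j),\qquad x_j\in B(x,10r),
\]
is a valid input for Step~2. Call the output $Z_x$, and define
\[
\zeta'(x)=N_xZ_x(0).
\]
Elsewhere, define $\zeta'$ arbitrarily. If $B(x,12r)\subseteq X$, then
\begin{equation}\label{eq_consistent}
N_x^{-1}\zeta'(t)=Z_x(\varphi_x(t))+o(1)\qquad\text{for }t\in B(x,r).
\end{equation}
To see this, put $\iota=\iota_{tx}$, so that $\iota(0)=\varphi_x(t)+o(1)$. By~(a), we need only consider the indices that the lists of $x$ and $t$ have in common. For these, $\iota'_j=\iota_{xx_j}\circ\iota$ equals $\iota_{tx_j}+o(1)$. By~(c), the map $N_t^{-1}N_xZ_x\circ\iota$ is the output for the list $(\iota'_j,N_t^{-1}N_{x_j}\hat\iota'_j,n_j)$, which is within $o(1)$ of the list of $t$. By~(b), its value at zero is $Z_t(0)+o(1)$. Since $N_x^{-1}N_t$ has bounded coefficients, \eqref{eq_consistent} follows.

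Write $Z_x=(g,f,a)$, with metric $H$. Let $G$ be the gauge of size $\kappa s$ and matrix $\partial g(0)/\kappa$ for which $G(0)=Z_x(0)$. Taylor's formula and~\eqref{eq_taylor} give, for $\|z\|\leq101$,
\[
G^{-1}Z_x(sz)=\big(z,\ \kappa^{-2}H(0)z,\ \tfrac12\kappa^{-2}z^\top H(0)z\big)+O(\gamma s).
\]
By~\eqref{eq_output} and $\gamma s=\gamma^3$, this is within $\tau/2$ of $\sigma(z)$. On $B(x,100sr)$ we have $\varphi_x/s=R\varphi_{x,sr}+o(1)$ for an orthogonal map $R$. Together with~\eqref{eq_consistent}, this shows that $\zeta'$ is standard at $x$, with scale $sr$ and gauge
\[
N'_x=N_xG\hat R.
\]
We record that $N'_x(0)=\zeta'(x)$. The gauge $N_x^{-1}N'_x$ has size $\kappa s$ and maps $0$ to $O(\gamma)$. Its matrix and the inverse of its matrix have norm at most two.

\step{Step 4: iteration.} For integers $n$, put $r_n=s^n$ and $\omega_n=(\kappa s)^n=r_n^p$. Fix a starting index $n_0$ and a chart $\varphi$ of $B(0,1000r_{n_0})$. Apply a gauge of size $\omega_{n_0}$ to $\sigma(\varphi/r_{n_0})$. The resulting map $\zeta_{n_0}$ is standard on $X_{n_0}=B(0,200r_{n_0})$. Step~3 gives maps $\zeta_n$ that are standard, with scale $r_n$, size $\omega_n$, and gauges $N_{n,x}$, on the sets
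\[
X_{n+1}=\{x:B(x,12r_n)\subseteq X_n\}.
\]
A point outside $X_n$ is joined to a point outside $X_{n_0}$ by steps of lengths at most $12r_{n-1},\dots,12r_{n_0}$. The triangle inequality holds up to a factor two, so these two points are at distance at most $24r_{n_0}\sum_{i\geq0}(2s)^i\leq48r_{n_0}$. Hence every $X_n$ contains $B(0,r_{n_0})$.

For $x$ in this ball, the affine maps $N_{n,x}^{-1}N_{n+1,x}$ have Lipschitz constant $O(s)\leq1/2$ and send $0$ to $O(\gamma)$. It follows that $\zeta_n(x)$ converges to a limit $\zeta(x)$, and that
\begin{equation}\label{eq_tail}
N_{n,x}^{-1}\zeta(x)=O(\gamma)\qquad\text{for all }n\geq n_0.
\end{equation}

Take distinct $t,y\in B(0,r_{n_0}/4)$, and choose $n\geq n_0$ with $r_{n+1}<\rho(t,y)\leq r_n$. Put $z=\varphi_{y,r_n}(t)$, so that $\|z\|=\rho(t,y)/r_n+o(1)\geq s/2$. Apply $N_{n,y}^{-1}$ to all triples.

In these coordinates, \eqref{eq_consistent} shows that $\zeta_{n+1}(t)$ and $\zeta_{n+1}(y)$ are $Z_y(z)+o(1)$ and $Z_y(0)$. By~\eqref{eq_taylor} and~\eqref{eq_output}, their $\Delta$ equals $\frac12(1+O(\gamma))\|z\|^2$. Their first two components differ by $O(\|z\|)$.

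For $x\in\{t,y\}$, the gauge $N_{n,y}^{-1}N_{n+1,x}$ has size at most $s$, and its matrix is bounded together with its inverse. By~\eqref{eq_tail} at level $n+1$, passing from $\zeta_{n+1}(x)$ to $\zeta(x)$ moves the first two components by $O(\gamma s)$. The value of $\Delta$ between these two triples is $O(\gamma s^2)$ in either order. Two applications of~\eqref{eq_three} now show that passing to the limit changes $\Delta$ by
\[
O\big(\gamma s\|z\|+\gamma s^2\big)=O\big(\gamma\|z\|^2\big).
\]
Returning to the original coordinates, we find
\[
2\Delta\big(\zeta(t),\zeta(y)\big)=(1+O(\gamma))\,\kappa^{2n}\ell(t,y)=(1+O(\gamma))\,\ell(t,y)^p,
\]
since $\kappa^{2n+2}<\ell(t,y)^{p-1}\leq\kappa^{2n}$.

The constants do not depend on $n_0$. Let $n_0\to-\infty$ along a nonprincipal ultrafilter, and let $\D$ be the pointwise limit of the kernels $2\Delta(\zeta(t),\zeta(y))$. Then
\begin{equation}\label{eq_close}
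\D=(1+O(\gamma))\,\ell^p\qquad\text{on }\R^d\times\R^d.
\end{equation}
By~\eqref{eq_three}, the kernel $\D(t,0)+\D(0,y)-\D(t,y)$ is a limit of kernels of rank at most $k$. Its minors of order $k+1$ therefore vanish, and there are maps $g,f:\R^d\to\R^k$ with
\begin{equation}\label{eq_rank}
\D(t,y)=\D(t,0)+\D(0,y)-g(t)\cdot f(y).
\end{equation}

\step{Step 5: $g$ and $f$ are homeomorphisms.} Since $\D$ vanishes on the diagonal, \eqref{eq_rank} gives
\begin{equation}\label{eq_cross}
\big(g(t)-g(x)\big)\cdot\big(f(y)-f(x)\big)=\D(t,x)+\D(x,y)-\D(t,y).
\end{equation}
Taking $y=t$ shows that $g$ and $f$ are injective.

Fix $x$, and let $\varphi$ be a chart of $B(x,r)$ divided by $r$. For $t,y\in B(x,r)$, equation~\eqref{eq_close} and $p-1<\gamma$ show that the right-hand side of~\eqref{eq_cross} is $2r^{2p}(\varphi(t)\cdot\varphi(y)+O(\gamma))$. Letting $\varphi(y)$ approximate each basis vector in turn, we obtain a $k\times k$ matrix $F$ with
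\[
F\big(g(t)-g(x)\big)=\varphi(t)+O(\gamma)\qquad\text{for }t\in B(x,r).
\]
Let $K_r$ be the convex hull of $g(B(x,r))-g(x)$. Then $FK_r$ is bounded and contains the Euclidean ball of radius $1/2$, while $FK_{r/8}$ lies in the ball of radius $1/4$. So $F$ is invertible, $K_r$ is a bounded neighbourhood of zero, and
\[
K_{r/8}\subseteq\tfrac12K_r.
\]
Letting $r\to0$ shows that $g$ is continuous at $x$. Letting $r\to\infty$ shows that the sets $K_r$ eventually contain every bounded set. If $\rho(t,x)=r$, then $\|F(g(t)-g(x))\|>1/4$, so $g(t)-g(x)\notin K_{r/8}$. Hence $\|g(t)\|\to\infty$ as $\|t\|\to\infty$.

Thus $g$ is a continuous, injective, and proper map from $\R^d$ to $\R^k$, where $k\leq d$. By invariance of domain, $k=d$ and $g$ is open. Its image is also closed, so $g$ is a homeomorphism onto $\R^d$. The same argument applies to $f$.

Finally, define $A$ by $A(g(t))=\D(t,0)$. Since $\D(y,y)=0$, equation~\eqref{eq_rank} becomes~\eqref{eq_bregman}. Positivity of $\D$ off the diagonal says that $A$ is strictly convex, with subgradient $f\circ g^{-1}$. This subgradient is continuous, so $A$ is continuously differentiable and $f=\nabla A\circ g$. Taking $\gamma$ small in~\eqref{eq_close} completes the proof. \qed

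\end{document}
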